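# A Short Proof of the One-round Privacy Bound for Synthesizing Crowdsourced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can stand in for crowdsourced data only if they hide the users behind them. The PrisCrowd method of Huai *et al.* screens each synthetic claim with a randomized privacy test, and its main theorem asserts differential privacy. The published argument analyzes one round of sampling and testing, for a fixed generator, fixed sampling weights, and events consisting of released claims. It takes five lemmas and refers to an earlier paper for its last step. In this paper, we derive that one-round guarantee from two elementary inequalities, with no separate treatment of small and large groups of seeds. We obtain the same $\epsilon$ and a $\delta$ smaller by a factor of at least $2n$, where $n$ is the number of users. Our $\delta$ is optimal as a bound for all generators and weights. We also show that the theorem as printed is false: its $\delta$ needs a corrected exponent, and the guarantee covers neither visible rejections nor sampling repeated until acceptance. Adding a hidden fair coin to each of a fixed number of rounds restores differential privacy for all events.

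## 1 Introduction

Data collected from a crowd are often valuable to analysts who cannot be trusted with the individual contributions. A collector can serve such analysts by publishing synthetic data. In the mechanism of [Bindschaedler *et al.*, 2017], a real record is drawn as a seed and randomly transformed. The result is published only if enough records could have produced it with a similar probability. PrisCrowd [Huai *et al.*, 2019] adapts this mechanism to crowdsourcing by drawing reliable users more often.

The main result of Huai *et al.* is their Theorem 2, which bounds the privacy loss under this non-uniform sampling. Its proof partitions the records by their probability of generating a given output. It treats separately the part that loses a record, the part that gains one, and the remaining parts. The first two are then divided into small and large cases. The passage from single outputs to events is left to [Bindschaedler *et al.*, 2017].

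In this paper, we give a self-contained proof that avoids these steps. We write the output density as a sum with one term per seed, compare terms directly, and integrate once. The whole proof is Appendix B.

The statement needs a correction first, because the printed theorem is false (Section 5). We prove the statement that the original proof addresses. It concerns one round, a fixed generator and fixed weights, and events consisting of released claims, and it has $\epsilon_0$ in place of $\epsilon$ in the exponent of $\delta$. We prove it for the full range of parameters, with the best $\delta$ that holds for all generators and weights. For completeness, we also give a short proof of the consistency bound of Huai *et al.*, which concerns samples drawn before the test.

## 2 Problem Setting

PrisCrowd releases data for each object separately, so we fix an object and drop its index. A dataset $D=(x_1,\dots,x_n)$ holds one claim per user. Two datasets are *neighbors* if they differ in one position.

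**Problem formulation.** The collector is given weights $c_1,\dots,c_n>0$ that sum to one. We write

$$c_{\max}=\max_s c_s,\qquad c_{\min}=\min_s c_s,\qquad \rho=c_{\max}/c_{\min}.$$

A *generator* assigns to each possible claim $x$ a probability density $P_x$ on an output space $\mathcal Z$, with respect to a common measure $\mu$. This includes discrete generators and the kernels $P_x(y)=\mathcal K_{\mathcal H}(y,x)$ of PrisCrowd.

As in [Huai *et al.*, 2019, Theorem 2 and Appendix C], the weights are inputs attached to positions. The weights and the generator are the same for both neighbors, so any leakage from learning them lies outside the theorem. The task is to bound how much one claim affects the release.

## 3 Preliminary

**Definition 1** (Differential Privacy [Dwork and Roth, 2014])**.** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

$$\Pr\{\mathcal A(D)\in E\}\le e^{\epsilon}\Pr\{\mathcal A(D')\in E\}+\delta$$

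for every pair of neighbors $D,D'$ and every event $E$.

The privacy test has parameters $k\ge1$, $\gamma>1$ and $\epsilon_0>0$. Let $L$ have the Laplace density $\frac{\epsilon_0}{2}e^{-\epsilon_0|z|}$, and put $\pi(u)=\Pr\{k+L\le u\}$. The function $\pi$ is increasing, and

$$\pi(u+1)\le e^{\epsilon_0}\pi(u)\ \text{ for all }u,\qquad \pi(u)=\tfrac12e^{-\epsilon_0(k-u)}\ \text{ for }u\le k. \tag{1}$$

The inequality holds because a unit shift changes the Laplace density by a factor of at most $e^{\epsilon_0}$. The equality follows by integration.

The *level* of a number $p>0$ is the integer $a$ with $\gamma^{-a-1}<p\le\gamma^{-a}$. We allow $a<0$, since densities can exceed one, and we give $0$ a level of its own. If $p$ and $q$ have the same level, then $p\le\gamma q$.

## 4 Methodology

### 4.1 Overview

A changed claim affects the release in two ways. It can help the other seeds pass the test, which costs a factor $e^{\epsilon_0}$. It can also be the seed itself. If $j$ other claims share its level, we charge each of them a fraction $1/t$ of its contribution, which costs a factor $1+\gamma\rho/t$. The remaining fraction, $1-j/t$, goes into $\delta$. A negative remainder does no harm, so one calculation covers every $j$.

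### 4.2 Privacy Test-based Synthetics Release

One round of the release procedure, denoted by $\mathcal F(D)$, has four steps.

1. Draw an index $s$ with probability $c_s$.
2. Draw a candidate $y$ from $P_{x_s}$.
3. Let $N_s(y)$ be the number of indices $r$, including $s$, for which $P_{x_r}(y)$ and $P_{x_s}(y)$ have the same level.
4. Draw $L$ independently. Output $y$ if $N_s(y)\ge k+L$, and otherwise output a rejection symbol $\bot\notin\mathcal Z$.

Algorithm 1 of [Huai *et al.*, 2019] repeats this round until $m$ candidates have been accepted.

### 4.3 Theoretical Analysis

Our two theorems are numbered as in [Huai *et al.*, 2019]. Theorem 2 is the main result.

**Consistency Analysis.** The first theorem measures how well untested candidates represent the density they are drawn from.

**Theorem 1.** Let $f$ be an $A$-Lipschitz probability density on $\mathbb R^d$. Let $\mathcal K$ be a probability density supported in the unit ball, with $B=\int\mathcal K^2<\infty$. Draw $y_1,\dots,y_m$ independently from $f$, and for $h>0$ put $\tilde f(x)=\frac1{mh^d}\sum_{s=1}^m\mathcal K\big(\frac{x-y_s}{h}\big)$. Then

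$$\mathbb E\int(f-\tilde f)^2\,dx\le 2Ah+\frac{B}{mh^d}.$$

With $A=\sup\|\nabla f\|$, this implies the original bound $4Ah+A^2h^2V+\frac{B}{mh^d}+\frac{ABV}{mh^{d-1}}$, where $V$ is the volume of the support of $f$.

**Privacy Analysis.** The second theorem bounds the influence of one claim on one round.

**Theorem 2.** Fix a generator, positive weights, and parameters $k\ge1$, $\gamma>1$, $\epsilon_0>0$. For an integer $1\le t<k$, put

$$\epsilon=\epsilon_0+\log\Big(1+\frac{\gamma\rho}{t}\Big),\qquad \delta_*=c_{\max}\max_{j\in\{0,\dots,t-1\}}\Big(1-\frac jt\Big)\pi(j+1).$$

Then for all neighbors $D,D'$ and all measurable $Y\subseteq\mathcal Z$,

$$\Pr\{\mathcal F(D)\in Y\}\le e^{\epsilon}\Pr\{\mathcal F(D')\in Y\}+\delta_*. \tag{2}$$

**Remark 1.** Huai *et al.* state the same $\epsilon$, with $\delta=nc_{\max}e^{-\epsilon(k-t)}$. Their Lemmas 8 and 9 have $\epsilon_0$ in this exponent, as does the theorem of [Bindschaedler *et al.*, 2017] that they generalize. The value they evidently intend is

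$$\delta_0=nc_{\max}e^{-\epsilon_0(k-t)}.$$

By (1), $\delta_*\le c_{\max}\pi(t)=\delta_0/(2n)$. Their Lemma 6, on which the later lemmas rest, gives the probability that a single round releases a given claim. Thus (2) strengthens the inequality that their proof is directed at.

No smaller additive term is possible in this generality.

**Proposition 1.** Take the parameters of Theorem 2, any $n\ge k$ and $\rho\ge1$, and weights proportional to $(1,\dots,1,\rho)$. There is a generator for which (2) fails whenever $\delta_*$ is replaced by a smaller number.

The events in (2) exclude $\bot$. A small change to the round removes this restriction. Let $\mathcal G(D)$ toss a hidden fair coin, and output $\mathcal F(D)$ on heads and $\bot$ on tails.

**Corollary 1.** Under the assumptions of Theorem 2, $\mathcal G$ is $(\epsilon,\delta_*/2)$-differentially private. For $R$ fixed in advance, the sequence of outputs of $R$ independent runs is $(R\epsilon,R\delta_*/2)$-differentially private.

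## 5 Case Studies

Theorem 2 departs from the printed statement in three respects. The examples below show that each departure is necessary, even for a kernel generator.

**Setup.** Take uniform weights and

$$n=20,\qquad k=10,\qquad t=1,\qquad\gamma=4,\qquad\epsilon_0=1.$$

Then $e^\epsilon=5e$, $\delta_0=e^{-9}$ and $\pi(1)=e^{-9}/2$. Let $P_x$ be the Epanechnikov kernel of unit variance centered at $x$. It is bounded by one and supported in $[x-\sqrt5,x+\sqrt5]$. All claims below are multiples of $10$, so distinct claims have disjoint supports. The count in the test is therefore the number of claims equal to the seed.

**The exponent.** Let $D=(0,\dots,0,10)$ and $D'=(0,\dots,0)$. One round outputs a point of $[7,13]$ with probability $e^{-9}/40$ on $D$, and never does so on $D'$. The printed value of $\delta$ is $(5e)^{-9}<e^{-9}/40$, so it fails.

**Visible rejections.** For the same pair,

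$$\Pr\{\mathcal F(D)=\bot\}\ge\frac{1-\pi(1)}{20}>\frac1{40},\qquad \Pr\{\mathcal F(D')=\bot\}=\frac{e^{-10}}2.$$

Since $5e\cdot e^{-10}/2+\delta_0=3.5e^{-9}<1/40$, the guarantee fails for the event $\{\bot\}$, even with $\delta_0$.

**Repeating until acceptance.** Let $D=(10,20,\dots,200)$, and obtain $D'$ by replacing $200$ with $210$. Every candidate passes with the same probability $\pi(1)$, so the seed of the first accepted candidate is uniform. For every $m\ge1$, the output of Algorithm 1 therefore meets $[197,203]$ with probability at least $1/20$ on $D$, and never on $D'$. In this setup, Algorithm 1 is not $(\epsilon',\delta')$-differentially private for any finite $\epsilon'$ and any $\delta'<1/20$.

## 6 Related Work

Earlier work on this mechanism falls into two groups: analyses of the privacy test, and applications of it. The only analyses we know are those of [Bindschaedler *et al.*, 2017], for uniform weights and insertion of a record, and [Huai *et al.*, 2019], for general weights and replacement of a record. Several ingredients of our proof come from them. The levels, the use of (1), and the comparison of the changed record with the records on its level are due to the former, and the factor $\rho$ is due to the latter.

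Both analyses work level by level and distinguish small levels from large ones. Our contribution is to work seed by seed and to replace that distinction by one linear identity, which also yields the optimal $\delta$. Our proof covers the theorem of Bindschaedler *et al.* as well (Remark 2).

Among the applications, [Mei and Ye, 2022] build a synthesizer around the test, and [Bao *et al.*, 2025] use a related test to train neural networks. Privacy leakage through rejection sampling is a known concern [Awan and Rao, 2021]. The proof of Theorem 1 is the textbook bias–variance decomposition [Tsybakov, 2009], and we claim no novelty for it. As we recall, the four-term bound quoted after Theorem 1 goes back to [Freedman and Kisilev, 2009].

## 7 Conclusions

For a fixed generator and fixed weights, the privacy bound for the claims released in one round of PrisCrowd follows from two termwise comparisons. They also give the best $\delta$ valid for all generators and weights. The printed guarantee for the complete release loop is false. A fixed number of rounds, each with a hidden fair coin, is differentially private.

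## A Proof of Theorem 1

The mean $\bar f(x)=\mathbb E\tilde f(x)=\int\mathcal K(z)f(x-hz)\,dz$ is a probability density, and $|\bar f-f|\le Ah$. Bounding the variance of each independent summand of $\tilde f$ by its second moment gives $\int\operatorname{Var}\tilde f\le B/(mh^d)$. Hence

$$\mathbb E\int(f-\tilde f)^2=\int(f-\bar f)^2+\int\operatorname{Var}\tilde f\le Ah\int(f+\bar f)+\frac B{mh^d}=2Ah+\frac B{mh^d}.\qquad\square$$

## B Proof of Theorem 2

Relabel the users so that $D$ and $D'$ differ in position $n$. Primes denote quantities computed from $D'$. By the definition of a round, the density of $\mathcal F(D)$ at a point $y\in\mathcal Z$ is

$$g(y)=\sum_{s=1}^nT_s,\qquad T_s=c_sP_{x_s}(y)\,\pi(N_s(y)).$$

Fix $y$, and put $S=\sum_{s<n}T_s$ and $j=N_n(y)-1$.

For $s<n$, changing $x_n$ changes $N_s(y)$ by at most one, so $T_s\le e^{\epsilon_0}T'_s$ by (1). Summing over $s<n$ gives

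$$S\le e^{\epsilon_0}g'(y). \tag{3}$$

There are $j$ indices $s<n$ for which $P_{x_s}(y)$ has the same level as $P_{x_n}(y)$. Each satisfies $c_n\le\rho c_s$, $P_{x_n}(y)\le\gamma P_{x_s}(y)$ and $N_n(y)=N_s(y)$, so $T_n\le\gamma\rho T_s$. Summing over these indices gives

$$jT_n\le\gamma\rho S. \tag{4}$$

Therefore

$$\begin{aligned}
g(y)&=S+\frac jt\,T_n+\Big(1-\frac jt\Big)T_n\\
&\le\Big(1+\frac{\gamma\rho}t\Big)S+c_n\Big(1-\frac jt\Big)\pi(j+1)\,P_{x_n}(y)\\
&\le e^\epsilon g'(y)+\delta_*P_{x_n}(y).
\end{aligned}$$

The second line uses (4). The third uses (3) and the definition of $\delta_*$, noting that $1-j/t\le0$ for $j\ge t$. Integrating over $Y$ gives (2), because $\int_YP_{x_n}\,d\mu\le1$. $\square$

**Remark 2.** The proof also handles insertion and deletion. Let $D'=(x_1,\dots,x_{n-1})$, with $n-1\ge k$ and renormalized weights $c_s/(1-c_n)$, and compute $\epsilon$ and $\delta_*$ from the weights of $D$. Deletion only increases the remaining weights, so (3) still holds, and hence so does (2). Deletion never increases a count, so in the other direction

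$$g'\le\frac{g}{1-c_n}\le\Big(1+\frac{\rho}{n-1}\Big)g\le e^\epsilon g.$$

For uniform weights, this is Theorem 1 of [Bindschaedler *et al.*, 2017] on sets of released records, with its $\delta=e^{-\epsilon_0(k-t)}$ reduced by a factor of at least $2n$.

## C Proof of Proposition 1

Let claims lie in $[0,1]$, let $\mathcal Z=\{0,1\}$, and set $P_x(1)=x$ and $P_x(0)=1-x$. Choose $j$ attaining the maximum in $\delta_*$, and let $1/\gamma<\theta<1$. Let $D$ have $x_1=\dots=x_j=\theta$, $x_n=1$, and all other claims $0$. Obtain $D'$ by changing $x_n$ to $0$. Since $\theta$ and $1$ have the same level,

$$\Pr\{\mathcal F(D)=1\}=(j\theta c_{\min}+c_{\max})\,\pi(j+1),\qquad\Pr\{\mathcal F(D')=1\}=j\theta c_{\min}\,\pi(j).$$

As $j+1<k$, (1) gives $e^{\epsilon_0}\pi(j)=\pi(j+1)$. Thus

$$\Pr\{\mathcal F(D)=1\}-e^\epsilon\Pr\{\mathcal F(D')=1\}=c_{\max}\Big(1-\frac{\gamma\theta j}t\Big)\pi(j+1),$$

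which tends to $\delta_*$ as $\theta$ decreases to $1/\gamma$. $\square$

## D Proof of Corollary 1

For an event not containing $\bot$, divide (2) by two. For an event $E$ containing $\bot$, put $u=\Pr\{\mathcal F(D)\notin E\}$ and $u'=\Pr\{\mathcal F(D')\notin E\}$. Apply (2) to $\mathcal Z\setminus E$ with the datasets exchanged. Since $u\le1$, this gives $u'-u\le e^\epsilon-1+\delta_*$. Because $\Pr\{\mathcal G(D')\in E\}\ge1/2$,

$$\Pr\{\mathcal G(D)\in E\}-\Pr\{\mathcal G(D')\in E\}=\frac{u'-u}2\le(e^\epsilon-1)\Pr\{\mathcal G(D')\in E\}+\frac{\delta_*}2.$$

This proves the first assertion. The second follows from basic composition: $R$ independent $(\epsilon,\delta)$-differentially private algorithms are jointly $(R\epsilon,R\delta)$-differentially private [Dwork and Roth, 2014, Theorem 3.16]. $\square$
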